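# Paired templates in mixed Markov models: NP-hardness from Onsager's singularity and a dichotomy for all-or-none spatial constraints

Claude

*Autonomous unpublished manuscript*

In a mixed Markov model, node-valued address variables decide which ordinary variables interact. Fridman [Fridman, A. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 8092–8096] showed that one Gibbs update of such a model is cheap, but did not bound the total cost of inference. We study that cost for his template example, with any number of template pairs. Sites carry independent, uniformly distributed colors, and each pair picks two sites at random and asks them to agree. With two colors, fixing the locations leaves a ferromagnetic Ising model, which is tractable at every temperature. We prove that random locations make approximate inference NP-hard at every fixed nonzero interaction strength. The reduction rests on the infinite specific heat of the two-dimensional Ising model. In the other direction, with two colors, a Gibbs sampler on the address variables mixes in polynomial time if the location priors satisfy Ptolemy's inequality. When the priors consist of arbitrary site weights and one fixed, symmetric, all-or-none spatial constraint, these results meet. Inference takes randomized polynomial time if there are two colors and the constraint's exclusion relation is transitive, and it is NP-hard otherwise.

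---

Mumford (1) introduced mixed Markov models so that the graph of a probabilistic model could be inferred along with its variables. Fridman (2) established their Markov property and observed that a mixed model is a mixture of Markov fields, one for each setting of the address variables. Suppose that all of these fields are easy and that they all prefer the same configurations. Is the mixture easy? The second assumption is needed, because a pointer with conflicting preferences can select the literal that satisfies a clause.

The following example, a special case of the left-eye and right-eye templates of ref. 2, contains the whole difficulty.

> The edges of a multigraph are grouped in twos. A fair coin keeps one edge from each group. Independently, a fair coin colors each vertex black or white. What is the probability that every kept edge joins vertices of the same color?

Once the edges are chosen, the answer is $2^{\kappa-n}$, where $n$ counts vertices and $\kappa$ counts components. Once the colors are chosen, the groups are independent. A constant coloring satisfies every constraint. We show that the probability can be approximated in randomized polynomial time if the two edges in each group share a vertex. Without that restriction, it is NP-hard to approximate even within an exponential factor.

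The closest earlier results concern fixed graphs. Jerrum and Sinclair (3) approximated the ferromagnetic Ising partition function at all temperatures, and Guo and Jerrum (4) proved rapid mixing of its random-cluster dynamics. For three or more colors, Goldberg and Jerrum (5) proved hardness for #BIS, the problem of counting independent sets in bipartite graphs, which is not known to be NP-hard to approximate. The hardness classification of Backens *et al.* (6) for general Boolean constraints assumes biases toward both colors, and our models provide none. The main new result here is that the tractability of the Ising ferromagnet does not survive the introduction of address variables.

## Definition

Let $I$ be a set of $n\ge 2$ sites, each with a regular variable $X_i$ taking one of $q\ge2$ colors. A *placement* is an unordered pair of distinct sites. There are $m\ge1$ template pairs. Pair $a$ has a probability distribution $\pi_a$ on placements, called its *prior*, and its state $Y_a$ is a placement or nil. Fix a rational $\varepsilon\in[0,1)$ and put

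$$p_a(\mathrm{nil})=\varepsilon,\qquad p_a(e)=(1-\varepsilon)\pi_a(e).$$

**Definition 1:** The *template model* with these data is

$$P(\mathbf x,\mathbf y)=\frac{q^{-n}}{Z}\prod_{a=1}^m p_a(y_a)\,\mathbf 1\{y_a=\mathrm{nil},\text{ or the sites of }y_a\text{ have equal colors}\}.\qquad\textbf{[1]}$$

This is a mixed Markov model in the sense of ref. 2. Each $Y_a$ is carried by two adjacent address nodes, and the graph has no other edges. The nil state softens the constraint. An equivalent description places every pair and charges a factor $\varepsilon$ for each disagreement. Priors concentrated on single placements therefore give the ferromagnetic Ising ($q=2$) and Potts ($q\ge3$) models.

Let $\kappa(\mathbf y)$ be the number of components of the graph on $I$ whose edges are the placed pairs. Summing out the colors gives the law of the addresses,

$$\nu(\mathbf y)=\frac{q^{\kappa(\mathbf y)-n}}{Z}\prod_a p_a(y_a).\qquad\textbf{[2]}$$

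Given $\mathbf y$, the components are colored independently and uniformly.

**Definition 2:** A class of template models is *tractable* if, in randomized time polynomial in the input size and $1/\delta$, one can sample from $P$ within total variation $\delta$ and estimate $Z$ within a factor $1+\delta$ with probability at least $3/4$. It is *intractable* if there are constants $c,\delta>0$ for which both of the following are NP-hard:

1. approximating $Z$ within a factor $\exp(cm)$;
2. approximating $P(X_i=X_j)$, for given sites $i$ and $j$, within $\pm\delta$.

Unless NP = RP, an intractable class has no polynomial-time sampler with total variation error $\delta/2$.

## Intractability

Call a prior a *star* if its placements all contain one site, the center. Call it a *switch* if it is uniform on two disjoint placements.

**Theorem 1.** *Fix $q\ge2$ and a rational $\varepsilon\in[0,1)$. The following classes are intractable:*

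(i) *for $q=2$, the models in which every prior is a star or a switch;*

(ii) *for $q=2$ and $\varepsilon=0$, the models in which every prior is uniform on at most two placements;*

(iii) *for $q\ge3$, the models in which every prior is a star.*

Part ii is the example of the introduction. Part i reverses the usual order of difficulty of annealed and quenched averages. For $\varepsilon>0$, the constant $Z$ is the mean of a ferromagnetic Ising partition function over a graph with independently drawn edges. The mean of its logarithm can be estimated efficiently by drawing graphs and applying ref. 3. The logarithm of its mean is NP-hard to estimate within $cm$.

The proof has two ingredients. First, the placements of one pair compete. Agreement at one placement lowers the relative gain from agreement at another, and this acts as a weak repulsion between regions. Second, we need a gadget with two phases that differ in their *amount* of order, so that the repulsion can encode a maximum cut. Encoding cuts by phases follows Sly and Sun (7). For $q\ge3$, the gadget comes from the first-order transition of the mean-field Potts model, as in ref. 5.

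For $q=2$ the mean-field transition is continuous, and another mechanism is needed. We let each bond of a square lattice compete with a pointer into a large block of otherwise free sites. The magnetization of the block then sets the temperature of the lattice. Because the specific heat is infinite at the critical temperature (8), the magnetization jumps over the value that would make the lattice critical, however weak the coupling is. Rice (9) and Domb (10) described this instability for compressible lattices. Here an address variable takes the place of elasticity.

## Probabilistic Inference

Write $\pi(ij)$ for $\pi(\{i,j\})$. Call a prior *Ptolemaic* if

$$\pi(ij)\,\pi(kl)\le\pi(ik)\,\pi(jl)+\pi(il)\,\pi(jk)\qquad\textbf{[3]}$$

for all distinct sites $i,j,k,l$. Every star is Ptolemaic, and no switch is.

Consider the Gibbs sampler for Eq. **2**, in which the colors have been summed out.

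1. Draw the $y_a$ independently from the $p_a$.
2. Repeat $T$ times: choose $a$ uniformly and redraw $y_a$ from its conditional distribution under $\nu$.
3. Color the components of $\mathbf y$ independently and uniformly.

For $q=2$, the conditional weight of a state in step 2 is its weight under $p_a$, halved if it joins two components of the graph formed by the other pairs.

**Theorem 2.** *Let $q=2$ and let every prior be Ptolemaic. Each pair may have its own $\varepsilon_a\in[0,1)$. The output of the sampler is within total variation $\delta$ of $P$ as soon as*

$$T\ge 13\,m^2n^6\,\bigl(n+\log(1/\delta)\bigr).$$

*This class is tractable.*

Neither the interaction strength nor the number of pointers that can reach a site is restricted. The proof adapts known methods. Eq. **3** is McQuillan's windability condition (11) for the high-temperature expansion of ref. 3. Fei *et al.* (12) applied windability to such expansions for two-spin systems on fixed graphs. We return to the address variables through the coupling of Grimmett and Janson (13), as in ref. 4.

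To bring the two theorems together, we separate a pair's preferences for sites from the spatial interaction of its two templates. Fix a set of positions and a symmetric kernel $H\ge0$ on it, not identically zero. An *$H$-model* assigns a position $s(i)$ to each site, with repetitions allowed, and has priors

$$\pi_a(ij)\propto w_a(i)\,w_a(j)\,H\bigl(s(i),s(j)\bigr)$$

with arbitrary rational weights $w_a\ge0$. (If $H$ takes irrational values, running times count arithmetic operations.) We discard positions whose row of $H$ vanishes, since no template can use them.

For four positions $s_1,\dots,s_4$, not necessarily distinct, write $H_{kl}=H(s_k,s_l)$. Let $\rho(H)\le\infty$ be the least $\rho$ such that

$$H_{12}H_{34}\le\rho\,(H_{13}H_{24}+H_{14}H_{23})$$

always holds.

**Theorem 3.** *Fix $q\ge 2$ and a rational $\varepsilon\in[0,1)$. There is a finite constant $\rho_0(\varepsilon)$ such that the class of $H$-models is*

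(i) *tractable if $q=2$ and $\rho(H)\le1$;*

(ii) *intractable if $q=2$ and $\rho(H)>\rho_0(\varepsilon)$, or if $q\ge3$.*

*If $H$ takes only the values 0 and 1, these cases are exhaustive. The class is then tractable if $q=2$ and the relation $H(s,s')=0$ is transitive, and intractable otherwise.*

Transitivity means that there are disjoint regions, possibly none, such that the only rule is that the two templates may not lie in the same region.

## Examples

In these examples $q=2$.

**Independent templates.** Let the two templates of a pair be placed independently, with laws $u$ and $v$, conditioned on occupying distinct sites. Then $\pi(ij)\propto u_iv_j+u_jv_i$. Put $S_{ij|kl}=u_iu_jv_kv_l+u_ku_lv_iv_j$. Up to a common constant, $\pi(ij)\pi(kl)=S_{ik|jl}+S_{il|jk}$, and Eq. **3** follows. Thus *Theorem 2* applies for all $u$ and $v$.

**Repelling templates.** For positions in Euclidean space, let $H(s,s')=|s-s'|^\gamma$ with $0<\gamma\le1$. Ptolemy's inequality and the subadditivity of $t\mapsto t^\gamma$ give $\rho(H)\le1$, so inference is tractable.

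**Attracting templates.** Let $H$ be a nonzero function of Euclidean distance that tends to zero at infinity, such as the Gaussian weight of a spring (14). Two admissible placements far from each other show that $\rho(H)=\infty$. Inference is intractable, however slow the decay.

**Biased sites.** Add a site $0$ and, for each site $i$, a pair with the single placement $\{0,i\}$ and $\varepsilon_a=(1-p)/p$, where $1/2<p<1$. Given $X_0=1$, these pairs make the sites independent Bernoulli($p$) variables, as in ref. 2. A single template that raises the odds of a 1 at its location is a star centered at $0$. Conditioning on $X_0=1$ amounts to a global flip, so *Theorem 2* covers these models. It does not cover biases toward both colors, which are #BIS-hard already on fixed graphs (15).

## Conclusion

Address variables can make inference hard even when every interaction favors agreement and every mixture component is easy (*Theorem 1*). For two colors and Ptolemaic priors, Gibbs sampling of the addresses is efficient at every interaction strength (*Theorem 2*). For symmetric all-or-none constraints with arbitrary site weights, this sampler works whenever any polynomial-time sampler does, unless NP = RP (*Theorem 3*). For two colors and weighted kernels, the range $1<\rho(H)\le\rho_0(\varepsilon)$ remains unclassified. We have not estimated the constants in the hardness results.

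## Appendix: Proofs of Theorems

**Notation.** Let $\chi_{ij}=1$ if $x_i=x_j$ and $\chi_{ij}=-1/(q-1)$ otherwise. Let $\chi_{iS}$ be the average of $\chi_{ij}$ over $j\in S$. When $q=2$, we use colors $\pm1$, so that $\chi_{ij}=x_ix_j$. Averaging over the color of a site $w\ne i,j$ gives

$$E_w\,\chi_{iw}=0,\qquad E_w\,\chi_{iw}\chi_{wj}=\frac{\chi_{ij}}{q-1}.\qquad\textbf{[4]}$$

Summing out the addresses in Eq. **1** gives $Z=\bigl((1+(q-1)\varepsilon)/q\bigr)^m\tilde Z$, where

$$\tilde Z=E_{\mathbf x}\prod_a\Bigl(1+\theta\sum_{\{i,j\}}\pi_a(ij)\chi_{ij}\Bigr),\qquad\theta=\frac{(q-1)(1-\varepsilon)}{1+(q-1)\varepsilon}>0,$$

and $E_{\mathbf x}$ is the uniform average over colorings.

Let $Z_a$ and $P_a$ belong to the model with only the first $a$ pairs. Then $Z_0=1$ and

$$\frac{Z_a}{Z_{a-1}}=\varepsilon+(1-\varepsilon)\sum_{\{i,j\}}\pi_a(ij)\,P_{a-1}(X_i=X_j)\ \ge\ \frac1q.\qquad\textbf{[5]}$$

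The inequality holds because, given the addresses, two sites agree with probability $1$ or $1/q$. Marginals accurate to a small $\pm\delta$ therefore determine $Z$ within $\exp(O(q\delta m))$. Our classes are closed under deleting pairs, so to prove intractability it suffices to show that $\tilde Z$ is NP-hard to approximate within $\exp(cm)$.

***Proof of Theorem 1:*** Put $t_0=\min(\theta,1/2)$. We use three building blocks with positive rational parameters. A *private* site occurs in only one block and is averaged out by Eq. **4**.

1. A *link* of strength $t\le t_0$ from $i$ to a set $S\not\ni i$ is a star centered at $i$. It spreads probability $t/\theta$ uniformly over $S$ and gives the rest to a private site. Its factor is $1+t\chi_{iS}$.
2. A *relay* of strength $t\le t_0^2/(q-1)$ from $i$ to $S$ consists of a link of strength $t_0$ from $i$ to a private middle site and a link of strength $t(q-1)/t_0$ from that site to $S$. Its factor is also $1+t\chi_{iS}$, and now $S$ may contain $i$.
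3. For $q=2$, a *bond* of strength $b\le\theta t_0^2/2$ involves sites $u,v,0$, a set $B$, and private sites $u',w$. It consists of a switch on $\{u,u'\}$ and $\{0,w\}$, a link from $u'$ to $\{v\}$, and a relay from $w$ to $B$. The link and relay both have strength $2b/\theta$. Its factor is
$$1+b\,(x_ux_v+\chi_{0B}).\qquad\textbf{[6]}$$

Each block uses at most four pairs, and its factor is at least $1/2$.

A *gadget* is a family of models made of blocks, indexed by infinitely many integers $M$. Each contains a root $0$ and a set $B$ of $M$ other sites. The quantity $\chi_{0B}$ takes $M+1$ equally spaced values in $J=[-1/(q-1),1]$. Let $W_M(z)$ be the average of the product of the factors times $\mathbf 1\{\chi_{0B}=z\}$. By symmetry, fixing the root's color does not change this average.

A continuous function $g$ on $J$ is the gadget's *profile* if $M^{-1}\log W_M(z)-g(z)\to0$ uniformly over the attainable $z$. Let $\hat g$ be the least concave majorant of $g$. Each value $\hat g(z)$ is a convex combination of values of $g$ at two points whose corresponding mean is $z$. The gadget is *bistable* if, for some $z_0<z_*$ with $z_*$ interior to $J$,

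$$g(z_*)<\hat g(z_*)<g(z_0).\qquad\textbf{[7]}$$

**Lemma 1.** *For $q=2$, there is a bistable gadget made of bonds.*

*Proof:* On the $L\times L$ square torus, put

$$\Psi_L(K)=L^{-2}\log E_{\mathbf x}\exp\Bigl(K\sum_{uv}x_ux_v\Bigr),$$

where the sum runs over the $2L^2$ edges. We use the following consequences of Onsager's solution (8). The limit $\Psi=\lim_L\Psi_L$ exists and is continuously differentiable on $(0,\infty)$. It is analytic there except at $K_c=\frac12\log(1+\sqrt2)$, and $\Psi''(K)\to+\infty$ as $K\to K_c$. Since every $\Psi_L$ is 2-Lipschitz, the convergence is uniform on compact intervals.

Choose an integer $r$ and a rational $b$ such that

$$\frac b{1+b}<\tanh(K_c/r)<b.$$

For large $r$, such a $b$ exists and is small enough to be a bond strength. The gadget consists of a torus, a root, and a separate set $B$ of $M=kL^2$ sites, with the integer $k$ chosen below. Put $r$ bonds on each edge $uv$ of the torus. When $\chi_{0B}=z$, Eq. **6** gives their product as

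$$(1+bz+bx_ux_v)^r=A(z)\exp\bigl(K(z)x_ux_v\bigr),$$

where

$$A(z)=\bigl((1+bz)^2-b^2\bigr)^{r/2},\qquad K(z)=r\operatorname{artanh}\frac b{1+bz}.$$

Both functions are smooth on $[-1,1]$. Moreover, $K'<0$ and $K(1)<K_c<K(0)$, so $K(z_*)=K_c$ for some $z_*\in(0,1)$. We have

$$W_M(z)=2^{-M}\binom{M}{M(1+z)/2}A(z)^{2L^2}\exp\bigl(L^2\Psi_L(K(z))\bigr).$$

By Stirling's formula, the profile is $g=\sigma+\psi/k$, with

$$\sigma(z)=-\tfrac{1+z}2\log(1+z)-\tfrac{1-z}2\log(1-z),\qquad\psi=2\log A+\Psi\circ K.$$

Near $z_*$, the function $g$ is continuously differentiable. For $z\ne z_*$, its second derivative is $\Psi''(K(z))K'(z)^2/k$ plus bounded terms, and so tends to $+\infty$ as $z\to z_*$. Thus, for every $k$, the profile is strictly convex in a neighborhood of $z_*$, and $g(z_*)<\hat g(z_*)$.

Let $C=\max|\psi|$. Since $\sigma$ is concave and $\sigma(z_*)<0=\sigma(0)$, a large $k$ gives

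$$\hat g(z_*)\le\sigma(z_*)+C/k<-C/k\le g(0).$$

This is Eq. **7** with $z_0=0$. □

**Lemma 2.** *For $q\ge3$, there is a bistable gadget made of relays.*

*Proof:* For a probability vector $\mathbf p$ on the colors, let

$$G_\beta(\mathbf p)=-\sum_cp_c\log p_c+\frac\beta2\sum_cp_c^2,\qquad\beta_c=\frac{2(q-1)\log(q-1)}{q-2}.$$

Its maximizers are known (16, 17). For $0<\beta<\beta_c$, the only one is the uniform vector. At $\beta_c$, they are the uniform vector and the $q$ vectors with one entry $1-1/q$ and all other entries equal.

Let $g_\beta(z)$ be the maximum of $G_\beta$ subject to $(qp_1-1)/(q-1)=z$. It is jointly continuous in $\beta$ and $z$. Put $z_1=(q-2)/(q-1)$ and $z_*=z_1/2$. At $\beta_c$, the nonnegative maximizers of $g_\beta$ are exactly $0$ and $z_1$. For a rational $\beta$ slightly below $\beta_c$, continuity therefore gives

$$g_\beta(z_*)<\tfrac12\bigl(g_\beta(0)+g_\beta(z_1)\bigr)\le\hat g_\beta(z_*).$$

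Also $\hat g_\beta(z_*)<g_\beta(0)$, because $0$ is now the only maximizer. Hence $g_\beta$ satisfies Eq. **7**.

Give each site of $B$ a total of $r$ relays to $B$, each of strength $t=\beta(q-1)/(2qr)$, with $r$ large. Fix the root's color to be $1$, and group the colorings of $B$ by their color frequencies $\mathbf p$. By Stirling's formula, the profile is the maximum, under the same constraint, of

$$-\sum_cp_c\log(qp_c)+r\sum_cp_c\log\Bigl(1+t\,\frac{qp_c-1}{q-1}\Bigr).$$

As $r\to\infty$, this converges uniformly to $G_\beta$ plus a constant. The strict inequalities in Eq. **7** thus hold for some fixed $r$. □

**Lemma 3.** *Given a bistable gadget, there are $c,\eta>0$ such that $\tilde Z$ is NP-hard to approximate within $\exp(cm)$ on models made of links and copies of one member of the gadget. These models use finitely many priors, up to renaming sites. Hardness persists if each prior is changed by at most $\eta$ in total variation, on the sites it already uses.*

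*Proof:* For a cubic graph $G$ with $N$ vertices, let $U(G)$ be the least number of edges left uncut by a bipartition. There is a $\gamma>0$ such that estimating $U(G)$ within $\gamma N$ is NP-hard (18). All constants below are independent of $G$.

*The two phases.* Let $\ell$ be a supporting line of $\hat g$ at $z_*$. By Eq. **7**, $\ell(z_0)\ge g(z_0)>\ell(z_*)$, so its slope is $-h$ with $h>0$. The function $d=\ell-g$ is nonnegative and is positive at $z_*$. It vanishes somewhere on each side of $z_*$, by the convex-combination description of $\hat g(z_*)$. Let $z_-<z_*<z_+$ be the nearest zeros, and let $\bar z$ be their midpoint.

Let $\lambda=t_0/(1+t_0\bar z)$ and

$$\varphi(z)=\log(1+t_0\bar z)+\lambda(z-\bar z)-\log(1+t_0z).$$

This function is strictly convex, with minimum $0$ at $\bar z$. Put $\varphi_\pm=\varphi(z_\pm)>0$.

*Removing the asymmetry between the phases.* Choose an integer $k$ with $k\min\varphi_\pm>3\max\varphi_\pm$. Form $G^*$ from two copies of $G$ by joining each vertex to its twin with $k$ parallel edges. It has $2N$ vertices and is regular of degree $D=k+3$. For values $z_v$ on its vertices, define

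$$\operatorname{cost}(\mathbf z)=\sum_{uv\in E(G^*)}\varphi\Bigl(\frac{z_u+z_v}2\Bigr).$$

Restrict the values to $\{z_-,z_+\}$. If two twins agree, changing one of them lowers the cost, so twins disagree at a minimum. An uncut edge of $G$ then costs $\varphi_-$ in one copy and $\varphi_+$ in the other, and all other edges cost nothing. The minimum cost is therefore $(\varphi_-+\varphi_+)U(G)$.

*Rounding.* Fix $\tau>0$. We claim that, for all sufficiently small $\alpha>0$, the quantity

$$\Lambda=\min_{\mathbf z\in J^{2N}}\Bigl[\sum_vd(z_v)+\alpha\operatorname{cost}(\mathbf z)\Bigr]$$

satisfies

$$\bigl|\Lambda-\alpha(\varphi_-+\varphi_+)U(G)\bigr|\le\alpha\tau DN.\qquad\textbf{[8]}$$

The upper bound on $\Lambda$ follows by taking values in $\{z_-,z_+\}$.

For the lower bound, choose $0<\delta<(z_+-z_-)/2$ such that $\varphi\ge\varphi_--\tau$ on $z\le z_-+\delta$ and $\varphi\ge\varphi_+-\tau$ on $z\ge z_+-\delta$. Call $v$ bad if $z_v\in[z_-+\delta,z_+-\delta]$. On this interval $d$ has a positive minimum $d_0$. Require $\alpha D\max\varphi_\pm\le d_0$.

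Round each $z_v$ to the nearer of $z_-$ and $z_+$. An edge with no bad endpoint gains at most $\tau$ in cost. At a bad vertex, $\alpha$ times the rounded cost of all incident edges is at most $d(z_v)$. Since $G^*$ has $DN$ edges, Eq. **8** follows. Fix such an $\alpha$, small enough that also $h'=h-\alpha D\lambda/2>0$.

*The model.* Take one copy of the gadget for each vertex $v$ of $G^*$, with all copies sharing the root. Write $B_v$ for its distinguished set and $z_v=\chi_{0B_v}$. Add two kinds of links.

- For each edge $uv$, add $\lfloor\alpha M\rfloor$ links of strength $t_0$ from the root to $B_u\cup B_v$. Each has factor $1+t_0(z_u+z_v)/2$.
- For each site $j$ of each $B_v$, add a fixed number of equal links from the root to $\{j\}$. Since $\chi_{0j}$ takes only two values, their product is a constant times $\exp(h''\chi_{0j})$. Their number and strength can be chosen to make $h''$ as close to $h'$ as we wish.

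Group the colorings by $\mathbf z$, which takes $(M+1)^{2N}$ values. Up to a fixed multiple of $N$, the quantity $M^{-1}\log\tilde Z$ equals

$$\max_{\mathbf z\in J^{2N}}\Bigl[\sum_v\bigl(g(z_v)+h'z_v\bigr)+\alpha\sum_{uv}\log\Bigl(1+t_0\frac{z_u+z_v}2\Bigr)\Bigr],$$

with error at most $N\bigl(2|h''-h'|+o(1)\bigr)$ as $M\to\infty$, uniformly in $G$.

Substitute the definition of $\varphi$. The linear parts of the logarithms add $\alpha D\lambda/2$ to $h'$, and $g(z)+hz$ equals a constant minus $d(z)$. The maximum is therefore a fixed multiple of $N$ minus $\Lambda$. By Eq. **8**, we can fix $h''$ and $M$ so that, for some constant $C$,

$$\bigl|M^{-1}\log\tilde Z-CN+\alpha(\varphi_-+\varphi_+)U(G)\bigr|\le2\alpha\tau DN.$$

Take $\tau=\gamma(\varphi_-+\varphi_+)/(4D)$. Then $\log\tilde Z$ determines $U(G)$ within $\gamma N/2$. The model is constructed in polynomial time, and $m$ is a fixed multiple of $N$. For small $c$, an approximation of $\tilde Z$ within $\exp(2cm)$ thus determines $U(G)$ within $\gamma N$. Fixed rational approximations of the real constants suffice for this calculation.

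*Perturbation.* Changing the priors by $\eta$ as described keeps private sites private. It changes each block's factor by $O(\eta)$ at every coloring. These factors are at least $1/2$, so $\log\tilde Z$ changes by $O(\eta m)$, which is at most $cm$ for small $\eta$. □

*Lemmas 1–3* prove parts i and iii. In part ii we have $\theta=1$. By *Lemma 3*, we may assume that all star probabilities are multiples of $2^{-k}$ for a fixed $k\ge1$.

Replace a star with center $i$ by a complete binary tree of depth $k$ rooted at $i$. Its other internal nodes are new sites, and a fraction $\pi(ij)$ of its leaves are identified with site $j$. Give each internal node a pair that joins it to a uniformly chosen child. For independent uniform signs $y,y'$,

$$E_{y,y'}\bigl(1+x(y+y')/2\bigr)(1+y\ell)(1+y'\ell')=1+x(\ell+\ell')/2.$$

By induction, the tree has the same factor as the star. Thus $\tilde Z$ is unchanged, and $m$ grows by at most a constant factor. □

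***Proof of Theorem 2:*** Identify nil with $\emptyset$, and write $x^e=x_ix_j$ for $e=\{i,j\}$. Put $\theta_a=(1-\varepsilon_a)/(1+\varepsilon_a)$ and

$$t_a(e)=r_a(e)=\theta_a\pi_a(e),\qquad t_a(\emptyset)=1,\qquad r_a(\emptyset)=1-\theta_a.$$

Each $r_a$ is a probability distribution, and Eq. **2** becomes

$$\nu(\mathbf y)\propto\prod_ar_a(y_a)\cdot E_{\mathbf x}\prod_{a:\,y_a\ne\emptyset}(1+x^{y_a}).$$

Let $\omega=(\omega_1,\dots,\omega_m)$ be a list of placements and empty sets. Let $\partial\omega$ be the set of sites covered an odd number of times. Define

$$Q(\omega)\propto n^{-|\partial\omega|}\prod_at_a(\omega_a).$$

We first prove that every function $f$ satisfies

$$\operatorname{Var}_Qf\le4mn^6\sum_aE_Q\operatorname{Var}_Q(f\mid\omega_{-a}),\qquad\textbf{[9]}$$

where the subscript $-a$ omits coordinate $a$.

*Moves.* Draw $\omega,\omega'$ independently from $Q$. The symmetric difference $D_a=\omega_a\triangle\omega'_a$ has size 0, 2, or 4. If its size is 2, declare $(a,D_a)$ a move.

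If its size is 4, consider the three splittings $S=\{e,e'\}$ of $D_a$ into two placements. Put $T_S=t_a(e)t_a(e')$ and

$$k_S=\tfrac12(T_{S'}+T_{S''}-T_S),$$

where $S',S''$ are the other two splittings. By Eq. **3**, $k_S\ge0$. Also $T_S=k_{S'}+k_{S''}$. Independently for each such $a$, choose a splitting $S_a\ne\{\omega_a,\omega'_a\}$ with probability $k_{S_a}/T_{\{\omega_a,\omega'_a\}}$. Declare $(a,e)$ a move for both $e\in S_a$.

The probability of the resulting triple is

$$R(\omega,\omega',\mathbf S)\propto n^{-|\partial\omega|-|\partial\omega'|}\prod_{|D_a|<4}t_a(\omega_a)t_a(\omega'_a)\prod_{|D_a|=4}k_{S_a}.\qquad\textbf{[10]}$$

To perform the move $(a,e)$, take the symmetric difference with $e$ in coordinate $a$ of *both* lists. If $|D_a|=2$, this exchanges the two entries. If $|D_a|=4$, it passes between the two splittings other than $S_a$, both of which have weight $T\ge k_{S_a}$. Moves therefore preserve positive probability and leave both products in Eq. **10** unchanged. Performing all the moves exchanges $\omega$ and $\omega'$.

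*Paths.* The moves are the edges of a multigraph on $I$, labeled by the indices $a$. Its odd-degree vertices form the set $O=\partial\omega\triangle\partial\omega'$. Decompose it into closed trails and trails with both ends in $O$, by a rule depending only on the labeled multigraph. Perform the moves trail by trail. The first list follows a path of length at most $2m$ from $\omega$ to $\omega'$.

Let $(\xi,\xi')$ be the two lists at any stage. A site in $O$ belongs to exactly one of $\partial\xi$ and $\partial\xi'$. Outside $O$, membership in these sets has changed only at the start and the current end of the unfinished trail. Hence

$$|\partial\xi|+|\partial\xi'|\le|\partial\omega|+|\partial\omega'|+4,$$

and so $R(\omega,\omega',\mathbf S)\le n^4R(\xi,\xi',\mathbf S)$.

Fix a step $\xi\to\zeta$ of the first list. From $\xi'$ and $\mathbf S$ we recover the sets $D_a$, the multigraph, and the order of the moves. The step identifies the current move, and undoing the earlier moves recovers $\omega$ and $\omega'$. The probability that the path uses this step is therefore at most

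$$n^4\sum_{\xi',\mathbf S}R(\xi,\xi',\mathbf S)=n^4Q(\xi).$$

Using the lists just after the step gives the bound $n^4Q(\zeta)$ as well. By the Cauchy–Schwarz inequality along the path,

$$\operatorname{Var}_Qf=\tfrac12E\bigl(f(\omega)-f(\omega')\bigr)^2\le mn^4\sum_{\xi\to\zeta}\min\{Q(\xi),Q(\zeta)\}\bigl(f(\xi)-f(\zeta)\bigr)^2.$$

For a step in coordinate $a$, let $\bar f$ be the conditional mean of $f$ given $\xi_{-a}$. The summand is at most $2Q(\xi)(f(\xi)-\bar f)^2+2Q(\zeta)(f(\zeta)-\bar f)^2$. A coordinate has at most $n^2$ values, and Eq. **9** follows.

*Return to the addresses.* Given $\omega$ drawn from $Q$, put $y_a=\omega_a$ when $\omega_a\ne\emptyset$. Draw the other $y_a$ independently from the $r_a$. Summing over $\omega_a\in\{\emptyset,y_a\}$ shows that $\mathbf y$ has law

$$\nu'(\mathbf y)\propto\prod_ar_a(y_a)\cdot E_{\mathbf x}\Bigl[\prod_{a:\,y_a\ne\emptyset}(1+x^{y_a})\prod_i(1+x_i/n)\Bigr].$$

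For a function $f(\mathbf y)$, put $f_a=E(f\mid\mathbf y_{-a})$ and $\mathcal E_a=E(f-f_a)^2$ under this joint law. Given $\omega$, the $y_a$ are independent, so the Efron–Stein inequality gives

$$E\operatorname{Var}(f\mid\omega)\le\sum_aE\operatorname{Var}(f\mid\omega,\mathbf y_{-a})\le\sum_a\mathcal E_a.$$

Put $F=E(f\mid\omega)$. Since $E(f_a\mid\omega)$ depends only on $\omega_{-a}$, Jensen's inequality gives

$$E\operatorname{Var}(F\mid\omega_{-a})\le E\bigl(E(f-f_a\mid\omega)\bigr)^2\le\mathcal E_a.$$

Applying Eq. **9** to $F$ and adding the two parts of the variance, we obtain

$$\operatorname{Var}_{\nu'}f\le(4mn^6+1)\sum_a\mathcal E_a.$$

The ratio $\nu'/\nu$ is proportional to the mean of $\prod_i(1+x_i/n)$ over colorings that are constant on the components of $\mathbf y$. Every monomial in the $x_i$ has mean 0 or 1, so this mean lies between $1$ and $(1+1/n)^n<3$. Variances and expected conditional variances are minima of mean squared errors. Passing from $\nu'$ to $\nu$ therefore costs a factor of at most 3:

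$$\operatorname{Var}_\nu f\le13mn^6\sum_aE_\nu\operatorname{Var}_\nu(f\mid\mathbf y_{-a}).$$

The sampler thus has spectral gap at least $1/(13m^2n^6)$. Its spectrum is nonnegative, because it is an average of orthogonal projections. By Eq. **2**, the starting law has density at most $2^n$ with respect to $\nu$. After $T$ steps, the total variation error is at most

$$2^{n/2}\exp\bigl(-T/(13m^2n^6)\bigr),$$

which proves the stated bound.

Finally, each ratio in Eq. **5**, with $\varepsilon_a$ in place of $\varepsilon$, is at least $1/2$ and is the mean of a $[0,1]$-valued function under $P_{a-1}$. Polynomially many samples estimate all $m$ ratios to relative error $O(\delta/m)$ with probability at least $3/4$. Their product estimates $Z$. □

***Proof of Theorem 3:*** If $\rho(H)\le1$, every prior satisfies Eq. **3**, since the site weights contribute the same factor to all three terms. Part i then follows from *Theorem 2*.

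For part ii, assign types to the sites of the models in *Lemma 3*:

- type 1 to the sites of the tori;
- type 2 to the sites $u'$ of bonds;
- type 3 to the root and the middle sites of relays;
- type 4 to the sites of the sets $B_v$ and the sites $w$ of bonds.

The private site of a link takes the type of the link's target set. Every placement then joins types 1 and 2 or types 3 and 4. All leaves of a star have the same type, and every switch has one placement of each kind. For $q\ge3$, there are no switches, and only types 3 and 4 occur.

Put all sites of type $k$ at a position $s_k$. For $q\ge3$, choose any $s_3,s_4$ with $H_{34}>0$. For $q=2$, let $\rho_0=4/\eta^2$, with $\eta$ from *Lemma 3*, and choose positions with

$$H_{12}H_{34}>\rho_0(H_{13}H_{24}+H_{14}H_{23}).$$

It remains to realize each of the finitely many priors within $\eta$. Sites that a prior does not use receive weight zero.

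For a star centered at $i$, give leaf $j$ the weight $\pi(ij)$. As the weight of $i$ tends to infinity, the resulting prior tends to the star.

For a switch, number its four sites by type and write $V_{kl}=w_kw_lH_{kl}$. Choose positive weights with $V_{12}=V_{34}=1$. Then $V_{13}V_{24}$ and $V_{14}V_{23}$ are both less than $1/\rho_0$. Multiply the four weights by $u,1/u,v,1/v$, respectively. This preserves $V_{12}$ and $V_{34}$, multiplies $V_{13},V_{24}$ by $(uv)^{\pm1}$, and multiplies $V_{14},V_{23}$ by $(u/v)^{\pm1}$.

Since $uv$ and $u/v$ can be chosen independently, all four unwanted terms can be made smaller than $\rho_0^{-1/2}$. The prior is then at distance less than $2\rho_0^{-1/2}=\eta$ from the switch, and this remains true for nearby rational weights. *Lemma 3* proves part ii.

Now let $H$ take only the values 0 and 1. If the relation $H=0$ is not transitive, there are positions with $H_{13}=H_{23}=0$ and $H_{12}=1$. No row of $H$ vanishes, so $H_{34}=1$ for some $s_4$. Hence $\rho(H)=\infty$.

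If the relation is transitive, suppose that $H_{12}H_{34}=1$ while $H_{13}H_{24}=H_{14}H_{23}=0$. Choose a vanishing factor from each of the last two products. These two factors share an index, so transitivity forces $H_{12}=0$ or $H_{34}=0$, a contradiction. Hence $\rho(H)\le1$. □

---

1. Mumford, D. (1996) in *ICIAM 95*, eds. Kirchgässner, K., Mahrenholtz, O. & Mennicken, R. (Akademie Verlag, Berlin), pp. 233–256.
2. Fridman, A. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 8092–8096.
3. Jerrum, M. & Sinclair, A. (1993) *SIAM J. Comput.* **22,** 1087–1116.
4. Guo, H. & Jerrum, M. (2018) *Ann. Appl. Probab.* **28,** 1292–1313.
5. Goldberg, L. A. & Jerrum, M. (2012) *J. ACM* **59,** Article 25.
6. Backens, M., Bulatov, A., Goldberg, L. A., McQuillan, C. & Živný, S. (2020) *J. Comput. Syst. Sci.* **109,** 95–125; arXiv:1804.04993.
7. Sly, A. & Sun, N. (2014) *Ann. Probab.* **42,** 2383–2416.
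8. Onsager, L. (1944) *Phys. Rev.* **65,** 117–149.
9. Rice, O. K. (1954) *J. Chem. Phys.* **22,** 1535–1544.
10. Domb, C. (1956) *J. Chem. Phys.* **25,** 783–784.
11. McQuillan, C. (2013) *Approximating Holant Problems by Winding*, arXiv:1301.2880.
12. Fei, Y., Goldberg, L. A. & Lu, P. (2023) *Two-State Spin Systems with Negative Interactions*, arXiv:2309.04735.
13. Grimmett, G. & Janson, S. (2009) *Electron. J. Combin.* **16,** R46.
14. Fischler, M. & Elschlager, R. (1973) *IEEE Trans. Computers* **22,** 67–92.
15. Goldberg, L. A. & Jerrum, M. (2007) *Combin. Probab. Comput.* **16,** 43–61.
16. Ellis, R. S. & Wang, K. (1990) *Stochastic Process. Appl.* **35,** 59–79.
17. Costeniuc, M., Ellis, R. S. & Touchette, H. (2005) *J. Math. Phys.* **46,** 063301.
18. Berman, P. & Karpinski, M. (1999) in *Automata, Languages and Programming*, Lecture Notes in Computer Science **1644** (Springer, Berlin), pp. 200–209.
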